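# Optimal Algorithm-Dependent KL Bounds for Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis et al. (2025) bound the Kullback–Leibler error of a diffusion model in terms of its training loss, a smoothed Wasserstein distance, and a generalization gap that carries the influence of the learning algorithm. We determine how far such a bound can be improved. First, the generalization gap can be deleted: the Wasserstein term already pays for it, for every dataset and every measurable score network. Second, in expectation, the Wasserstein term can be replaced by $D^2(1+A)^{1-2/d}/(hn)$. Here $D$ is the radius of the data, $d\ge3$ the dimension, $h$ the step size, $n$ the sample size, and $A$ the mutual information between weights and data. This remainder is sublinear in $A$ and requires no assumption on the network. Third, Langevin training of a convex quadratic objective attains it. Finally, we prove that bounds of this type have a floor of order $d\,n^{-2/(d+2)}$, below which the remainder can be dropped.

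## 1 Introduction

A score-based generative model (SGM) is trained on $n$ samples from a distribution $\mu$, but its output law $\nu_\theta$ is judged against $\mu$ itself. Convergence theorems such as [CDS25] bound $\mathrm{KL}(\mu|\nu_\theta)$ by the population score error, which training does not minimize. Dupuis, Shariatian, Haddouche, Durmus and Şimşekli [DSH+25] connect this error to the training loss. Their results combine into a bound of the form

$$\mathrm{KL}(\mu|\nu_\theta)\lesssim \mathscr E_{\rm i}+\mathscr E_{\rm d}+T\mathscr L_{\rm ESM}(\theta)+T\mathscr G(\theta)_+ +\frac{\mathrm W^2}{h}+(\text{nonnegative terms}).\tag{1}$$

The first two terms are the initialization and discretization errors, $\mathscr L_{\rm ESM}$ is the excess training loss, and $\mathrm W$ is a smoothed Wasserstein distance between $\mu$ and the sample. The score generalization gap $\mathscr G$ is then controlled by gradient norms [MWZZ18] or by the topology of the training trajectory [ADS+24].

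For fixed $h$, the statistical terms in (1) are of order $n^{-1/2}$, with constants that can be exponential in $D^2/h$. The bounds on $\mathscr G$ assume a subgaussian or bounded loss, and [DSH+25] leave open when this holds. They also involve information terms that may be infinite for ADAM.

Related analyses use information theory [CZS25], algorithmic stability [FRDD25], or a reweighting of noise levels for regular networks [DFH+26]. Each charges a generalization term. Comparing the model with the empirical measure instead gives algorithm-independent guarantees in Wasserstein distance [Bor22]; see also [CBB26]. That argument rests on a triangle inequality, which KL lacks. On the negative side, [FDDS26] show that the empirical and population score errors cannot both be small without exponentially many samples. To our knowledge, none of these works identifies the smallest term that must be added to the training loss to bound the KL error.

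**Contributions.**

- **Deleting the generalization gap.** Theorem 3.1 shows that (1) holds deterministically without $\mathscr G$ and without the unnamed terms, even when $\mathscr G=+\infty$.
- **The price of information.** Theorem 3.2 replaces $\mathrm W^2/h$ by
$$\frac{D^2}{hn}\min\Big\{1+A,\ n,\ \Big(\frac{16D^2}{dh}\Big)^{d/2}\Big\}^{1-2/d}.$$
For stochastic gradient Langevin dynamics (SGLD), this gives a gradient-norm bound with rate $1/n$ and no subgaussian assumption.
- **Lower bounds.** Theorem 4.1 gives an SGLD run that attains this remainder. Theorem 4.2 gives a floor, valid for every distribution and algorithm, that even exact knowledge of $\mathscr G$ cannot lower.

**Notation.** We identify measures with their Lebesgue densities and write $\alpha(f)=\int f\,\mathrm d\alpha$ and $\|f\|_\alpha^2=\alpha(|f|^2)$. The standard Gaussian is $\gamma$. We set $\mathscr I(\alpha|\alpha')=\|\nabla\log(\alpha/\alpha')\|_\alpha^2$ and $H^2(\alpha,\alpha')=\int(\sqrt\alpha-\sqrt{\alpha'})^2$, so that $H^2\le\mathrm{KL}$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ are universal. In particular, they do not depend on $d$.

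## 2 Background on Score Generative Models

We work in the setting of [DSH+25].

**Forward process.** Let $P_t(z,\cdot)=\mathrm N(e^{-t}z,(1-e^{-2t})\mathrm I_d)$. Let $\hat\mu_n$ be the empirical measure of $\mathbf Z=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. Set $p_t=\mu P_t$ and $\hat p_t=\hat\mu_nP_t$. The true and empirical scores are $s_t=2\nabla\log(p_t/\gamma)$ and $\hat s_t=2\nabla\log(\hat p_t/\gamma)$.

**Backward simulation.** Fix $h\in(0,1]$ and $T=Nh$, and put $b=1-e^{-h}$ and $\sigma^2=1-e^{-2h}$. A score network is any measurable map $(\theta,t,x)\mapsto s_\theta(t,x)\in\mathbb R^d$. The exponential integrator is
$$Y_N\sim\gamma,\qquad Y_{k-1}=e^{-h}Y_k+b\,s_\theta(kh,Y_k)+\sigma\xi_k,$$
with independent $\xi_k\sim\gamma$. We write $q_\theta$ for the law of $Y_1$ and $\nu_\theta$ for the law of $Y_0$.

**Score estimation.** Up to a term independent of $\theta$, the empirical denoising loss equals
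$$\mathscr L_{\rm ESM}(\theta)=\frac hT\sum_{k=1}^N\|s_\theta(kh,\cdot)-\hat s_{kh}\|^2_{\hat p_{kh}}.$$
The population score error $\varepsilon_{\rm s}(\theta)$ is the same expression with $s,p$ in place of $\hat s,\hat p$. The gap $\mathscr G(\theta)$ is the population denoising loss minus the empirical one.

**Assumption 2.1.** $\mathscr I:=\mathscr I(\mu|\gamma)<\infty$, that is, $\sqrt{\mu/\gamma}\in H^1(\gamma)$.

**Existing bounds.** Under this assumption, [CDS25] and [DSH+25, Theorem 3.1] give
$$\mathrm{KL}(\mu|\nu_\theta)\lesssim e^{-2T}\mathrm{KL}(\mu|\gamma)+h\mathscr I+T\varepsilon_{\rm s}(\theta),\qquad \varepsilon_{\rm s}(\theta)=\mathscr L_{\rm ESM}(\theta)+\mathscr G(\theta)+\hat\Delta,\tag{2}$$
where $\hat\Delta$ does not depend on the network. Their Proposition 3.1 bounds $T\hat\Delta$ with high probability by a sum of nonnegative terms. One of them is $\mathrm W^2/h$, where $\mathrm W=\mathrm W_2(p_{h/2},\hat p_{h/2})$. This yields (1).

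**Learning algorithms.** An algorithm returns a random parameter $\hat\theta$, and we set $A=I(\hat\theta;\mathbf Z)\in[0,\infty]$. SGLD returns $\theta_K$, where
$$\theta_{i+1}=(1-a\eta_i)\theta_i-\eta_i\hat g_i+\sqrt{2\eta_i/\beta}\,G_i,\qquad\theta_0\sim\mathrm N(0,\sigma_0^2\mathrm I).$$
Here $\hat g_i$ is an unbiased gradient of the empirical loss, the $G_i$ are standard Gaussian, $0\le a\eta_i<1$ and $\sigma_0^2\beta a\le2$. The proof of [DSH+25, Theorem 4.1], adapted from [MWZZ18], bounds the divergence of $\theta_K$ from a data-independent prior without any condition on the loss. Averaging over $\mathbf Z$ gives
$$A\le A_{\rm grad}:=\frac\beta2\sum_{i=0}^{K-1}\eta_i\,e^{-\frac a2\sum_{j=i}^{K-1}\eta_j}\,\mathbb E|\hat g_i|^2.\tag{3}$$

## 3 Bounding the generative error without the generalization gap

### 3.1 A deterministic bound

**Theorem 3.1.** *Under Assumption 2.1, for every dataset, every score network and every $\theta$,*
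$$\mathrm{KL}(\mu|\nu_\theta)\le e^{-2T}\mathrm{KL}(\mu|\gamma)+11\,h\mathscr I+2\,T\mathscr L_{\rm ESM}(\theta)+38\,\frac{\mathrm W^2}{h}.$$

The proof is in Appendix A.2. Every term on the right already appears in (1), and the bound holds along the whole trajectory of any optimizer. So, up to universal constants, no nonnegative estimate of $\mathscr G$ inserted into (1) can improve on it.

**Remark 3.1.** Theorem 3.1 cannot be obtained through (2). Almost surely, $\mu$ charges points whose first coordinate exceeds that of every $Z_i$, so $p_h/\hat p_h$ is unbounded. Hence there is a field $v$ with $\|v\|_{\hat p_h}$ arbitrarily small and $\|v\|_{p_h}=\infty$. Add $v$ to the empirical score at time $h$. The resulting network has arbitrarily small $\mathscr L_{\rm ESM}$, while $\varepsilon_{\rm s}=\mathscr G=\infty$.

Our proof never evaluates the network on test inputs. It follows the empirical backward process down to time $h$, and then uses the noise of the last step to move from training points to test points.

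### 3.2 Quantifying the influence of the learning algorithm

The algorithm becomes relevant when one tries to remove $\mathrm W^2/h$.

**Assumption 3.1.** $d\ge3$, $\mu$ is supported in $\mathrm B(0,D)$, $dh\le D^2$ and $e^{-2T}\le h$.

The last condition makes the initialization error at most $h\mathscr I$. Define
$$\mathscr E=h\mathscr I+T\,\mathbb E\mathscr L_{\rm ESM}(\hat\theta),\qquad \mathfrak R(m)=\frac{D^2}{hn}\,m^{1-2/d},\qquad V(\varrho)=\Big(\frac{16\varrho^2}{dh}\Big)^{d/2}.$$

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, every score network and every algorithm satisfy*
$$\mathbb E\,\mathrm{KL}(\mu|\nu_{\hat\theta})\lesssim\mathscr E+\mathfrak R(m_A),\qquad m_A=\min\{1+A,\ n,\ V(D)\}.$$
*In particular, SGLD satisfies*
$$\mathbb E\,\mathrm{KL}(\mu|\nu_{\theta_K})\lesssim h\mathscr I+T\,\mathbb E\mathscr L_{\rm ESM}(\theta_K)+\frac{D^2}{hn}\,(1+A_{\rm grad})^{1-2/d}.$$

The proof is in Appendix A.3, and the second statement follows from (3). For comparison, [DSH+25, Theorem 4.1] contributes a term of order $\sqrt{(1+A_{\rm grad})/n}$, multiplied by $T$ and by a subgaussian constant of the loss.

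The exponent has a geometric explanation. With $m$ nats, a model can fit the training set while ignoring $m$ unsampled regions of mass $1/n$ each. But $m$ regions in the ball are typically within distance about $r=Dm^{-1/d}$ of each other. The last Gaussian step reaches an ignored region from a covered one at a log-likelihood cost of $r^2/h$. The total is $(m/n)(r^2/h)=\mathfrak R(m)$.

## 4 Limits to further improvement

In this section we normalize the data so that $D^2\le d/4$, as holds for coordinates in $[-1/2,1/2]$. We write
$$\mathfrak F=d\,n^{-2/(d+2)}.$$

### 4.1 Stochastic gradient Langevin dynamics attains the remainder

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $d\ge3$, $D^2\le d/4$ and $e^{-2T}\le h$. Let $m$ be an integer such that*
$$1\le m\le\min\Big\{\frac n2,\ \Big(\frac{D^2}{C_\epsilon dh}\Big)^{d/2}\Big\},\qquad\mathfrak R(m)\ge C_\epsilon\mathfrak F.$$
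*Then there are a distribution $\mu$ satisfying Assumptions 2.1 and 3.1, a score network affine in $\theta\in\mathbb R^m$, and SGLD hyperparameters such that*
$$A_{\rm grad}\le C_\epsilon m,\qquad\mathscr E\le\epsilon\,\mathfrak R(m),\qquad\mathbb E\,\mathrm{KL}(\mu|\nu_{\theta_K})\ge c\,\mathfrak R(m).$$

The proof is in Appendix B.1. For given $d,D,n$ and $m\le n/2$, the conditions on $m$ hold once $h$ is small enough. Since $c$ does not depend on $\epsilon$, enlarging the constant in front of $\mathscr E$ cannot absorb the remainder.

For a given budget on $A$ or $A_{\rm grad}$, take the largest admissible $m$. If the budget or $n/2$ limits $m$, Theorems 3.2 and 4.1 match up to a dimension-free factor. If the step size limits $m$, they match up to a factor depending only on $d$ and $\epsilon$. The example also shows that $\mathrm W^2/h$ cannot be dropped from Theorem 3.1.

### 4.2 A floor for every distribution and algorithm

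It remains to understand the regime where $\mathfrak R$ is smaller than $\mathfrak F$.

**Theorem 4.2.** *Suppose Assumptions 2.1 and 3.1 hold and $D^2\le d/4$. For every network and every algorithm with $\mathscr E<\infty$,*
$$h\mathscr I+T\,\mathbb E\big[\mathscr L_{\rm ESM}(\hat\theta)+\mathscr G(\hat\theta)\big]\gtrsim\mathfrak F\qquad\text{and}\qquad\mathscr E+\mathfrak R(m_A)\gtrsim\mathfrak F.$$

The proof is in Appendix B.2. We draw three consequences.

First, if $\mathfrak R(m_A)\le c\,\mathfrak F$, then $\mathfrak R(m_A)\le\mathscr E$, and Theorem 3.2 holds with no remainder. A condition like $\mathfrak R(m)\ge C_\epsilon\mathfrak F$ is therefore necessary in Theorem 4.1.

Second, the right-hand side of (1) cannot decay like $n^{-1/2}$ for $d\ge3$, whatever the step size and however well $\mathscr G$ is estimated. This is consistent with [DSH+25], whose rate holds at fixed $h$ and excludes $\mathscr E_{\rm d}$ and the training loss.

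Third, the floor is reached without knowing anything about the algorithm. Suppose $n^{2/(d+2)}\ge16$ and take $h=16D^2n^{-2/(d+2)}/d$. Then $\mathfrak R(V(D))=\mathfrak F/16$, so every algorithm, including ADAM, satisfies
$$\mathbb E\,\mathrm{KL}(\mu|\nu_{\hat\theta})\lesssim T\,\mathbb E\mathscr L_{\rm ESM}(\hat\theta)+(1+D^2\mathscr I/d^2)\,\mathfrak F.$$

The closest earlier results are [FDDS26, Lemma 3.1 and Theorem 3.1]. They bound the sum of the two score errors below by $\frac12\mathbb E\mathscr I(\hat p_t|p_t)$ and obtain an exponential sample requirement at sufficiently small noise. Theorem 4.2 starts from the same obstruction and gives a sharp non-asymptotic rate under Assumption 2.1.

## 5 Conclusion

The generalization gap is unnecessary in the KL bound of [DSH+25] as long as the Wasserstein term is present. Without that term, the worst-case price of $A$ nats of information is $D^2(1+A)^{1-2/d}/(hn)$ until it saturates, and SGLD can pay it in full.

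**Limitations and future works.** Theorem 3.2 holds in expectation, and we have not proved a high-probability version. We treat constant steps, and the noise in the last step is essential to our proofs. Theorem 4.2 applies to our bounds as well. It limits guarantees built on $\mathscr L_{\rm ESM}$, and the true error of a model can be far smaller. Our results do not bear on the empirical correlations reported in [DSH+25].

## References

[AC23] J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. 2023.

[ADS+24] R. Andreeva, B. Dupuis, R. Sarkar, T. Birdal, U. Şimşekli. Topological generalization bounds for discrete-time stochastic optimization algorithms. NeurIPS, 2024.

[AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

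[BLL98] P. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. IEEE Trans. Inf. Theory, 1998.

[Bor22] V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. TMLR, 2022.

[CBB26] S. Chakraborty, Q. Berthet, P. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.

[CDS25] G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. SIAM J. Math. Data Sci., 2025.

[CZS25] Q. Chen, J. Zhu, F. Shkurti. Generalization in VAE and diffusion models: a unified information-theoretic analysis. ICLR, 2025.

[DFH+26] B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, U. Şimşekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442.

[DSH+25] B. Dupuis, D. Shariatian, M. Haddouche, A. Durmus, U. Şimşekli. Algorithm- and data-dependent generalization bounds for diffusion models. NeurIPS, 2025. arXiv:2506.03849.

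[Dud69] R. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.

[FDDS26] T. Farghly, B. Dupuis, A. Durmus, U. Şimşekli. Benign overfitting does not occur in diffusion models. arXiv:2607.02671.

[FRDD25] T. Farghly, P. Rebeschini, G. Deligiannidis, A. Doucet. Implicit regularisation in diffusion models: an algorithm-dependent generalisation analysis. arXiv:2507.03756.

[HJA20] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[JZ25] N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306.

[MWZZ18] W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. COLT, 2018.

[Tal76] G. Talenti. Best constant in Sobolev inequality. Ann. Mat. Pura Appl., 1976.

[Zha06] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist., 2006.

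---

Appendix A proves the upper bounds and Appendix B the lower bounds.

## A Omitted proofs of Section 3

We may assume that the training loss is finite.

### A.1 Two lemmas on the sampler

Let $\alpha$ be a probability measure with finite second moment, and write $\alpha_t=\alpha P_t$ and $I_k=\mathscr I(\alpha_{kh}|\gamma)$. We use the following standard facts [BGL14]:

- $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\alpha_t|\gamma)=-\mathscr I(\alpha_t|\gamma)$, and $t\mapsto\mathscr I(\alpha_t|\gamma)$ is nonincreasing.
- $\mathrm{KL}(\cdot|\gamma)\le\frac12\mathscr I(\cdot|\gamma)$, so $\mathrm{KL}(\alpha_{t+u}|\gamma)\le e^{-2u}\mathrm{KL}(\alpha_t|\gamma)$.

Comparing a sum with the integrals over $[2h,T+h]$ and $[h,T]$ gives
$$(1-e^{-2T})\,\mathrm{KL}(\alpha_h|\gamma)-hI_1\le h\sum_{k=2}^NI_k\le\mathrm{KL}(\alpha_h|\gamma).\tag{4}$$
When $e^{-2T}\le h$, the left side is at least $\mathrm{KL}(\alpha_h|\gamma)-2hI_1$.

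The first lemma combines the evidence lower bound [HJA20] with the monotonicity of the Fisher information, as in [CDS25].

**Lemma A.1.** *Let $\mathrm{err}_k=\|s_\theta(kh,\cdot)-2\nabla\log(\alpha_{kh}/\gamma)\|^2_{\alpha_{kh}}$. Then*
$$\alpha\Big(\log\frac{\nu_\theta}\gamma\Big)\ge h\sum_{k=1}^N\Big(I_k-\frac{\mathrm{err}_k}2\Big),\qquad \mathrm{KL}(\alpha_h|q_\theta)\le hI_1+e^{-2T}\mathrm{KL}(\alpha_h|\gamma)+\frac h2\sum_{k=2}^N\mathrm{err}_k.$$

*Proof.* Let $\Gamma$ be the law of the stationary chain $(X_0,\dots,X_N)$ with kernel $P_h$. By reversibility, the sampler has density $\exp\sum_{k=1}^N\ell_k$ with respect to $\Gamma$, where
$$\ell_k=\frac b{\sigma^2}\langle s_\theta(kh,X_k),X_{k-1}-e^{-h}X_k\rangle-\frac{b^2}{2\sigma^2}|s_\theta(kh,X_k)|^2.$$

Now start the chain from $\alpha$. Put $u=2\nabla\log(\alpha_{kh}/\gamma)(X_k)$ and $v=s_\theta(kh,X_k)-u$. Tweedie's formula gives $\mathbb E[X_{k-1}|X_k]-e^{-h}X_k=\sinh(h)\,u$. We have $b^2/\sigma^2=\tanh(h/2)$ and $\sinh(h)/b=1+x$, where $x=(e^h-1)/2\in[h/2,1]$. Hence
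$$\mathbb E\ell_k=\frac{\tanh(h/2)}2\,\mathbb E\big[(1+2x)|u|^2+2x\langle u,v\rangle-|v|^2\big]\ge\frac{\tanh(h/2)}2\,\mathbb E\big[(1+x)|u|^2-2|v|^2\big].$$
Since $\mathbb E|u|^2=4I_k$ and $h/(1+h/2)\le2\tanh(h/2)\le h$, we get $\mathbb E\ell_k\ge h(I_k-\mathrm{err}_k/2)$.

The first claim follows from Jensen's inequality, because $(\nu_\theta/\gamma)(z)=\mathbb E[\exp\sum_k\ell_k\mid X_0=z]$. For the second, data processing on $(X_1,\dots,X_N)$ gives $\mathrm{KL}(\alpha_h|q_\theta)\le\mathrm{KL}(\alpha_h|\gamma)-\sum_{k\ge2}\mathbb E\ell_k$. Now apply (4). ∎

The next lemma lets us choose the distribution $p'$ on which the last step is evaluated. Using a Gaussian step to turn a transport cost into a divergence is the idea of shifted composition [AC23]; see also [JZ25].

**Lemma A.2.** *For every probability density $p'$ with finite second moment,*
$$\mathrm{KL}(\mu|\nu_\theta)\le\mathrm{KL}(p'|q_\theta)+h\|s_\theta(h,\cdot)\|^2_{p'}+\frac{\mathrm W_2^2(p_h,p')}h+2h\mathscr I.$$

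*Proof.* Write $\mathrm N_y=\mathrm N(y,\sigma^2\mathrm I_d)$. For a law $\pi$ with mean $y+w$,
$$\mathrm{KL}(\pi|\mathrm N_{y+u})=\mathrm{KL}(\pi|\mathrm N_y)+\frac{|u|^2-2\langle u,w\rangle}{2\sigma^2}.$$
The choice $u=w$ shows that $|w|^2/(2\sigma^2)\le\mathrm{KL}(\pi|\mathrm N_y)$. Thus, for all $u$,
$$\mathrm{KL}(\pi|\mathrm N_{y+u})\le2\,\mathrm{KL}(\pi|\mathrm N_y)+|u|^2/\sigma^2.\tag{5}$$

Let $X_0\sim\mu$ and $X_1\sim P_h(X_0,\cdot)$, and let $\pi_{X_1}$ be the law of $X_0$ given $X_1$. Couple $X'\sim p'$ optimally with $X_1$, independently of $X_0$ given $X_1$. Compare $(X',X_0)$ with $(Y_1,Y_0)$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(\mu|\nu_\theta)\le\mathrm{KL}(p'|q_\theta)+\mathbb E\,\mathrm{KL}\big(\pi_{X_1}\big|\mathrm N_{e^{-h}X'+bs_\theta(h,X')}\big).$$
Apply (5) with $y=e^{-h}X_1$ and $u=e^{-h}(X'-X_1)+bs_\theta(h,X')$. By reversibility and the chain rule,
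$$\mathbb E\,\mathrm{KL}(\pi_{X_1}|\mathrm N_y)=\mathrm{KL}(\mu|\gamma)-\mathrm{KL}(p_h|\gamma)\le h\mathscr I.$$
Finally, $2e^{-2h}/\sigma^2\le1/h$ and $2b^2/\sigma^2\le h$. ∎

### A.2 Proof of Theorem 3.1

Set $\mathscr U=\mathrm{KL}(\hat p_h|q_\theta)+h\|s_\theta(h,\cdot)\|^2_{\hat p_h}$. Lemma A.1 with $\alpha=\hat\mu_n$, together with $\|\hat s_h\|^2_{\hat p_h}=4\mathscr I(\hat p_h|\gamma)$, gives
$$\mathscr U\le2T\mathscr L_{\rm ESM}(\theta)+9h\,\mathscr I(\hat p_h|\gamma)+e^{-2T}\mathrm{KL}(\hat p_h|\gamma).\tag{6}$$

The flow $t\mapsto\alpha P_t$ is the Wasserstein gradient flow of $\mathrm{KL}(\cdot|\gamma)$, whose squared slope is $\mathscr I(\cdot|\gamma)$. The regularization estimates of [AGS08, Theorem 4.3.2 and Section 11.2] state that, for $\alpha,\alpha'$ with finite second moments,
$$\mathrm{KL}(\alpha P_t|\gamma)\le\mathrm{KL}(\alpha'|\gamma)+\frac{\mathrm W_2^2(\alpha,\alpha')}{2t},\qquad\mathscr I(\alpha P_t|\gamma)\le\mathscr I(\alpha'|\gamma)+\frac{\mathrm W_2^2(\alpha,\alpha')}{t^2}.$$
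Take $\alpha=\hat p_{h/2}$, $\alpha'=p_{h/2}$ and $t=h/2$. Then (6) becomes
$$\mathscr U\le2T\mathscr L_{\rm ESM}(\theta)+9h\mathscr I+e^{-2T}\mathrm{KL}(\mu|\gamma)+37\,\mathrm W^2/h.$$
Synchronous coupling gives $\mathrm W_2(p_h,\hat p_h)\le\mathrm W$. Lemma A.2 with $p'=\hat p_h$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

From now on, Assumption 3.1 is in force. Let $\psi(x)=x\log x-x+1$, which satisfies
$$x(\log x-1)_+\le\psi(x)\le C(\sqrt x-1)^2+x(\log x-4)_+.$$
For probability densities $p$ and $q>0$, integrating against $q$ gives
$$p\big((\log\tfrac pq-1)_+\big)\le\mathrm{KL}(p|q)\le CH^2(p,q)+p\big((\log\tfrac pq-4)_+\big).\tag{7}$$

We also use a standard consequence of the Donsker–Varadhan inequality (see [Zha06]):
$$\text{if }\mu(e^{g(\theta,\cdot)})\le1\text{ for all }\theta,\text{ then }\ \mathbb E\,\hat\mu_n(g(\hat\theta,\cdot))\le A/n.\tag{8}$$

Define $\mathcal K_t=\mathbb E\,\mathrm{KL}(\hat p_t|p_t)$, $\mathcal J_t=\mathbb E\,\mathscr I(\hat p_t|p_t)$ and $\mathcal S=h\sum_{k=1}^N\mathcal J_{kh}$. By data processing, $\mathcal K_t$ is nonincreasing. Since $\hat p_t$ and $\nabla\hat p_t$ are unbiased for $p_t$ and $\nabla p_t$,
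$$\mathbb E\,\mathrm{KL}(\hat p_t|\gamma)=\mathrm{KL}(p_t|\gamma)+\mathcal K_t,\qquad\mathbb E\,\mathscr I(\hat p_t|\gamma)=\mathscr I(p_t|\gamma)+\mathcal J_t.\tag{9}$$

**Lemma A.3.**

1. *$\mathcal K_h\le2\mathcal S+2h\mathscr I$ and $\mathcal S\le2\mathcal K_{h/2}+3h\mathscr I$.*
2. *If $\mu$ is supported in a ball of radius $\varrho\ge\sqrt{dh}$, then $\mathcal K_{h/2}\le\log(1+V(\varrho)/n)$.*
3. *Every algorithm satisfies $\mathcal S+\mathcal K_h\lesssim\mathscr E+\mathfrak R(m_A)$.*

*Proof.* (1) Apply the lower bound in (4) to $\hat\mu_n$ and the upper bound to $\mu$. With (9), this gives the first inequality. Exchanging the two measures gives $h\sum_{k\ge2}\mathcal J_{kh}\le\mathcal K_h+2h\mathscr I$. Monotonicity of the Fisher information also gives
$$h\mathcal J_h\le2\,\mathbb E\big[\mathrm{KL}(\hat p_{h/2}|\gamma)-\mathrm{KL}(\hat p_h|\gamma)\big]\le h\mathscr I+2\mathcal K_{h/2}-2\mathcal K_h.$$
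Adding the last two bounds proves the second inequality.

(2) Let $t=h/2$. Bounding the variance by the second moment gives $\mathbb E\chi^2(\hat p_t|p_t)\le n^{-1}\int\sup_zP_t(z,x)\,\mathrm dx$, with the supremum over the ball. For $\lambda\le1/2$ and $|u|\le\varrho$, we have $|y-u|^2\ge\lambda|y|^2-2\lambda\varrho^2$. As $1-e^{-h}\ge h/2$, the integral is at most $\lambda^{-d/2}e^{2\lambda\varrho^2/h}$. For $\lambda=dh/(2\varrho^2)$, this is at most $V(\varrho)$. Conclude with $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality.

(3) By part 1, it suffices to bound $\mathcal S$. Write $m=m_A$ and
$$M=D^2m^{-2/d}/h\ge d/16,\qquad\text{so that}\qquad\mathfrak R(m)=Mm/n.\tag{10}$$

Suppose first that $m=1+A$. Use Lemma A.1, (4) and (9) for a lower bound, and (8) with $g=\log(\nu_\theta/\mu)$ for an upper bound:
$$\mathcal S+\mathrm{KL}(\mu|\gamma)-3\mathscr E\le\mathbb E\,\hat\mu_n\Big(\log\frac{\nu_{\hat\theta}}\gamma\Big)\le\mathrm{KL}(\mu|\gamma)+\frac An.$$
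Thus $\mathcal S\le3\mathscr E+m/n$, which suffices by (10).

In the other cases we use parts 1 and 2. If $m=V(D)$, then $\mathcal K_{h/2}\le m/n$. If $m=n$, then
$$\mathcal K_{h/2}\le\log2+\tfrac d2(V(D)/n)^{2/d}=\log2+8M\lesssim\mathfrak R(m).\qquad∎$$

The next lemma is a version of hierarchical matching [Dud69] in which each sample point may receive twice its mass.

**Lemma A.4.** *Let $m\ge1$ and $r=3Dm^{-1/d}$. For each dataset there is a coupling $(Z,Z')$ with $Z\sim\mu$ and $\mathrm{Law}(Z')\le2\hat\mu_n$, such that*
$$\mathscr T=\mathbb E\big[|Z-Z'|^2\,\mathbf 1\{|Z-Z'|>4r\}\,\big|\,\mathbf Z\big]$$
*satisfies $\mathbb E\mathscr T\le128\,mr^2/n$.*

*Proof.* Let $J\ge0$ be the first integer with $2^Jr\ge D$. For $j<J$, take a $2^jr$-net $\mathcal N_j\subset\mathrm B(0,D)$ with at most $(3D/(2^jr))^d=m2^{-jd}$ points. Set $\mathcal N_J=\{0\}$. Project successively onto $\mathcal N_0,\mathcal N_1,\dots,\mathcal N_J$. The fibers form nested partitions of the ball, and the cells of level $j$ have diameter at most $2^{j+2}r$.

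Go through the levels in increasing order. In each cell, match as much as possible of the remaining part of $\mu$ with the remaining part of $2\hat\mu_n$, proportionally. Earlier matches stay within cells. So, after a cell $Q$ is processed, its unmatched $\mu$-mass is
$$(\mu(Q)-2\hat\mu_n(Q))_+\le(\mu(Q)-\hat\mu_n(Q))^2/\mu(Q).$$
This has expectation at most $1/n$, and nothing remains after level $J$. Matches at level $0$ do not contribute to $\mathscr T$. Since $d\ge3$,
$$\mathbb E\mathscr T\le\sum_{j\ge1}(2^{j+2}r)^2\,\frac{m2^{-(j-1)d}}n\le\frac{128\,mr^2}n.\qquad∎$$

*Proof of Theorem 3.2.* Keep $m$ and $M$ as in (10), and abbreviate $p=p_h$, $\hat p=\hat p_h$, $q=q_{\hat\theta}$ and $\mathfrak R=\mathfrak R(m)$. By (6), (9) and Lemma A.3, the quantity $\mathscr U$ at $\hat\theta$ satisfies
$$\mathbb E\mathscr U+\mathcal K_h\lesssim\mathscr E+\mathfrak R.\tag{11}$$

**Step 1: a truncated cost generalizes.** Define
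$$\phi=\big(\log\tfrac pq-3\big)_++h|s_{\hat\theta}(h,\cdot)|^2,\qquad\Phi=p(\phi\wedge M).$$
The function $\phi$ depends on the data only through $\hat\theta$. We claim that
$$\mathbb E\Phi\le2\,\mathbb E\hat p(\phi\wedge M)+2Mm/n.$$

- If $m=n$, this follows from $\Phi\le M$.
- If $m=V(D)$, use $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$ and $\mathcal K_h\le m/n$.
- If $m=1+A$, let $f=P_h(\phi\wedge M)/M\in[0,1]$. Since $e^{-f}\le1-f/2$, we may apply (8) with $g=\mu(f)/2-f$.

On $\{\hat p\ge e^{-2}p\}$, we have $\log(p/q)-3\le\log(\hat p/q)-1$. Splitting on this set and using (7) gives $\hat p(\phi\wedge M)\le\mathscr U+e^{-2}\Phi$. As $2e^{-2}<1$, we conclude that
$$\mathbb E\Phi\lesssim\mathscr E+\mathfrak R.\tag{12}$$

**Step 2: points with a large cost are moved.** Condition on $(\mathbf Z,\hat\theta)$. Take $(Z,Z')$ from Lemma A.4, where $r^2=9hM$, and an independent $\xi\sim\gamma$. Set
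$$X=e^{-h}Z+\sigma\xi,\qquad X'=\begin{cases}X&\text{if }\phi(X)\le M,\\ e^{-h}Z'+\sigma\xi&\text{otherwise.}\end{cases}$$
The law of $X'$ is $p'=p\mathbf 1_{\{\phi\le M\}}+\rho$, where $\rho\le2\hat p$ has mass $p(\phi>M)\le\Phi/M$. Consequently,
$$\frac{\mathrm W_2^2(p,p')}h\le144\,\Phi+\frac{\mathscr T}h,\qquad h\|s_{\hat\theta}(h,\cdot)\|^2_{p'}\le\Phi+2\mathscr U.$$

**Step 3: the moved law is close to $q$.** The triangle inequality through $p$ and $\hat p$ gives
$$H^2(p',q)\le3\big(2\Phi/M+\mathrm{KL}(\hat p|p)+\mathscr U\big).$$
Moreover, $p'\le\max\{2p\mathbf 1_{\{\phi\le M\}},4\hat p\}$, and $x\mapsto x(\log(x/q)-4)_+$ is nondecreasing. By the first inequality in (7),
$$p'\big((\log\tfrac{p'}q-4)_+\big)\le2\Phi+4\mathscr U.$$
The second inequality in (7) then yields $\mathrm{KL}(p'|q)\lesssim\Phi+\mathscr U+\mathrm{KL}(\hat p|p)$.

Insert Steps 2 and 3 into Lemma A.2 and take expectations. The theorem follows from (11), (12) and $\mathbb E\mathscr T/h\lesssim Mm/n$. ∎

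## B Omitted proofs of Section 4

Write $I_0(\alpha)=\|\nabla\log\alpha\|_\alpha^2$. Integration by parts gives $\alpha(\langle x,\nabla\log\alpha\rangle)=-d$, and hence
$$\mathscr I(\alpha|\gamma)=I_0(\alpha)-2d+\alpha(|x|^2).\tag{13}$$

### B.1 Proof of Theorem 4.1

The data consist of one large cluster and $m$ rare ones, packed at scale $Dm^{-1/d}$ as in lower bounds for vector quantization [BLL98]. Each rare cluster has its own bias parameter, which stays near its initial value if that cluster is not sampled.

We will choose a large integer $\tau$ depending on $\epsilon$, and then $\Lambda=C_\epsilon$ as a large multiple of $\tau^2$. Set $M=D^2m^{-2/d}/h$, $\mathfrak R=Mm/n$ and $\delta=dm/n+\mathfrak F$. The hypotheses give
$$M\ge\Lambda d,\qquad\delta\le\frac{2\mathfrak R}\Lambda,\qquad\frac{D^2}h=M^{1-2/d}(Mm)^{2/d}\ge\Lambda d\,n^{2/(d+2)}.\tag{14}$$

**The distribution.** Fix a unit vector $\mathbf u$. Let $r=Dm^{-1/d}/32$, so that $r^2\asymp hM$, and let $z_0=-D\mathbf u/2$. By a volume comparison, $\mathrm B(D\mathbf u/2,D/4)$ contains points $z_1,\dots,z_m$ at mutual distances at least $8r$. Define
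$$\varrho_0^2=dh\max\{1,n^{2/(d+2)}/16\},\qquad U_0=\mathrm B(z_0,D/8),\qquad w_0=1-m/n,$$
and, for $j\ge1$,
$$\varrho_j^2=dh,\qquad U_j=\mathrm B(z_j,r/8),\qquad w_j=1/n.$$
By (14), each $U_j$ has radius at least $2\varrho_j$ when $\Lambda$ is large.

Let $\mu_j$ be the product measure centered at $z_j$ whose coordinates have density $l^{-1}\cos^2(\pi x/2l)$ on $[-l,l]$, where $l=\varrho_j/\sqrt d$. It is supported in $\mathrm B(z_j,\varrho_j)$, and $I_0(\mu_j)=\pi^2d^2/\varrho_j^2$. Set $\mu=\sum_jw_j\mu_j$. By (13),
$$h\mathscr I\le\pi^2\sum_jw_j\frac{hd^2}{\varrho_j^2}\lesssim\delta.\tag{15}$$

Let $n_j$ be the number of samples from $\mu_j$. The expected $\chi^2$-divergence of $(n_j/n)_j$ from $(w_j)_j$ is $m/n$. Data processing, the chain rule and Lemma A.3(2) within each cluster give
$$\mathcal K_{h/2}\le\frac mn+\sum_j\mathbb E\Big[\frac{n_j}n\log\Big(1+\frac{V(\varrho_j)}{n_j}\Big)\Big]\le\frac mn+\frac{2dm}n+\log\Big(1+\frac{V(\varrho_0)}n\Big).$$
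Here we used $V(\varrho_j)=4^d$ for $j\ge1$ and the monotonicity of $x\log(1+V/x)$. If $n^{2/(d+2)}\ge16$, the last term is at most $n^{-2/(d+2)}$. Otherwise it is at most $2d\le32\mathfrak F$. By Lemma A.3(1), $\mathcal S\lesssim\delta$.

**The network.** For $k\ge2$, set $s_\theta(kh,\cdot)=s_{kh}$. For the last step, let $j(x)$ index the center nearest to $e^{-h}x$, and let $\Pi(x)$ be the projection of $e^{-h}x$ onto $U_{j(x)}$. Set
$$s^\circ(x)=\frac{\Pi(x)-e^{-h}x}b,\qquad s_\theta(h,x)=s^\circ(x)+\frac rb\sum_{j=1}^m(1-\theta_j)\mathbf 1\{j(x)=j\}\,\mathbf u.$$

Let $Z\sim\mu$ have cluster label $\iota$, and let $X\sim P_h(Z,\cdot)$. The vector $\zeta=e^{-h}X-Z$ satisfies $\mathbb E[|\zeta|^4\mid Z]\lesssim(dh)^2$. If $e^{-h}X\notin U_\iota$, then $|\zeta|\ge|e^{-h}X-z_\iota|/2\ge\varrho_\iota$. Therefore
$$\Xi:=|e^{-h}X-z_\iota|^2\,\mathbf 1\{e^{-h}X\notin U_\iota\}\le4|\zeta|^4/\varrho_\iota^2,$$
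and $\mathbb E\Xi\lesssim h\delta$ by (15). Since $b^2|s^\circ(X)|^2\le\Xi$ and $r^2\mathbf 1\{j(X)\ne\iota\}\le64\,\Xi$, we obtain
$$h\|s^\circ\|_{p_h}^2\lesssim\delta,\qquad n\,\mathbb P(j(X)\ne\iota)\lesssim m/\Lambda.\tag{16}$$

**The loss.** From here on, sums over $j$ run from $1$ to $m$. Let $\omega_j=n\,\hat p_h(j(\cdot)=j)\in(0,n]$ and $\kappa=hr^2/(b^2n)\asymp M/n$. The fields multiplying the different $\theta_j$ are orthogonal in $L^2(\hat p_h)$. So, if $\theta^*$ is the empirical minimizer,
$$T\mathscr L_{\rm ESM}(\theta)=T\mathscr L_{\rm ESM}(\theta^*)+\kappa\sum_j\omega_j(\theta_j-\theta_j^*)^2.\tag{17}$$
At $\theta=(1,\dots,1)$, the last step uses $s^\circ$. By (9), (15) and (16), the left side then has expectation $\lesssim\mathcal S+h\mathscr I+\delta\lesssim\delta$. Hence
$$T\,\mathbb E\mathscr L_{\rm ESM}(\theta^*)\lesssim\delta,\qquad\mathbb E\sum_j\omega_j(1-\theta_j^*)^2\lesssim m/\Lambda.\tag{18}$$
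When $n_j=0$, all of $\omega_j$ comes from samples with another label. Thus (16) and (18) imply
$$\mathbb E\sum_j\omega_j(1+\theta_j^{*2})\lesssim m,\qquad\mathbb E\sum_{j:\,n_j=0}\omega_j\theta_j^{*2}\lesssim m/\Lambda.\tag{19}$$

**The SGLD run.** Put $\lambda=2\kappa/T$. Use exact gradients, with $a=0$, $\theta_0=0$, $\eta=1/(\lambda n)$, $\beta=\tau^2/\lambda$ and $K=\tau n$. Coordinate $j$ follows
$$\theta_{i+1,j}-\theta_j^*=(1-\omega_j/n)(\theta_{i,j}-\theta_j^*)+\sqrt{2/(\tau^2n)}\,G_{i,j}.$$
Given the data, for $i\le K$, the variable $\theta_{i,j}$ is Gaussian with mean $(1-(1-\omega_j/n)^i)\theta_j^*$ and variance at most $2\tau^{-2}\min\{\tau,1/\omega_j\}$.

Summing a geometric series bounds the gradient norms:
$$A_{\rm grad}=\frac{\tau^2}{2n}\sum_{i<K}\mathbb E\sum_j\omega_j^2(\theta_{i,j}-\theta_j^*)^2\le\mathbb E\sum_j\omega_j\Big(\frac{\tau^2}2\theta_j^{*2}+\tau\Big)\lesssim\tau^2m.$$
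So $A_{\rm grad}\le\Lambda m$. For the training loss,
$$\omega_j\,\mathbb E[(\theta_{K,j}-\theta_j^*)^2\mid\mathbf Z]\le\omega_je^{-2\tau\omega_j}\theta_j^{*2}+2\tau^{-2}\le2\omega_j(1-\theta_j^*)^2+3/\tau.$$
With (14), (15), (17) and (18), this gives $\mathscr E\lesssim(\Lambda^{-1}+\tau^{-1})\mathfrak R$. So $\mathscr E\le\epsilon\mathfrak R$ for large $\tau$.

Finally, $(1-(1-\omega_j/n)^K)^2\le\tau\omega_j$, and (19) gives
$$\mathbb E\sum_{j:\,n_j=0}\theta_{K,j}^2\lesssim(\tau/\Lambda+1/\tau)\,m.$$
The expected number of unsampled rare clusters is $m(1-1/n)^n\ge m/4$. By Markov's inequality, for large $\tau$,
$$\mathbb E\,\#\{j:|\theta_{K,j}|\le1/2\}\ge m/8.\tag{20}$$

**The generative error.** Let $z_j'=z_j+r(1-\theta_{K,j})\mathbf u$. The mean of the last sampling step lies in $U_0$ if $j(Y_1)=0$, and in $\mathrm B(z_j',r/8)$ if $j(Y_1)=j\ge1$.

Call a rare cluster *lost* if its center is at distance at least $r/2$ from every $z_j'$. Each $z'_j$ prevents at most one cluster from being lost, and it prevents none if $|\theta_{K,j}|\le1/2$. By (20), the union $E$ of the supports of the lost clusters satisfies $\mathbb E\mu(E)\ge m/(8n)$.

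The set $E$ is at distance at least $r/4$ from every $\mathrm B(z_j',r/8)$, and at least $D/2$ from $U_0$. Let $L=r^2/(512h)\asymp M$. For large $\Lambda$, (14) gives $L\ge d$ and $D^2/(32h)\ge4L+\log n$. The tail bound $\mathbb P(\sigma|\xi|\ge x)\le e^{d-x^2/(8h)}$ then yields
$$\nu_{\theta_K}(E)\le e^{-3L}\big(q(j(\cdot)\ge1)+1/n\big),$$
where $q=q_\theta$ does not depend on $\theta$. Lemma A.1 with $\alpha=\mu$ gives $H^2(p_h,q)\le2h\mathscr I$. Hence
$$q(j(\cdot)\ge1)\le2p_h(j(\cdot)\ge1)+4h\mathscr I\lesssim Lm/n.$$
The Donsker–Varadhan inequality with test function $L\mathbf 1_E$ now gives
$$\mathbb E\,\mathrm{KL}(\mu|\nu_{\theta_K})\ge\mathbb E\big[L\mu(E)-e^L\nu_{\theta_K}(E)\big]\ge\frac{Lm}n\Big(\frac18-Ce^{-2L}\Big)\ge c\,\mathfrak R$$
for large $\Lambda$. ∎

### B.2 Proof of Theorem 4.2

Apply the identity in (2) to the true score. Its score error vanishes, its gap has mean zero, and $T\,\mathbb E\mathscr L_{\rm ESM}=4\mathcal S$. Thus $T\,\mathbb E\hat\Delta=-4\mathcal S$, which is the observation behind [DSH+25, Lemma 3.2] and [FRDD25]. For any algorithm, $\varepsilon_{\rm s}\ge0$ then gives
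$$T\,\mathbb E[\mathscr L_{\rm ESM}(\hat\theta)+\mathscr G(\hat\theta)]\ge4\mathcal S.$$
By parts 1 and 3 of Lemma A.3, both claims follow once we show that
$$h\mathscr I+\mathcal K_h\gtrsim\mathfrak F.\tag{21}$$

By Cauchy–Schwarz, $I_0(\mu)\ge d^2/D^2\ge4d$. So (13) gives $\mathscr I\ge2d$, and then $I_0(p_h)\le\mathscr I+2d\le2\mathscr I$. For $d\ge3$, the sharp Sobolev inequality [Tal76] implies $\|f\|^2_{L^{2d/(d-2)}}\le(C/d)\|\nabla f\|_{L^2}^2$. Taking $f=\sqrt{p_h}$ gives
$$p_h\big(p_h^{2/(d-2)}\big)\le(C\mathscr I/d)^{d/(d-2)}.$$

Let $Z\sim\mu$ and $X=e^{-h}Z+\sigma\xi$. By Markov's inequality, each of the events $\{p_h(X)\le(4C\mathscr I/d)^{d/2}\}$ and $\{|\xi|^2\le4d\}$ has probability at least $3/4$. So, for a universal $c_0>0$, with probability at least $1/2$,
$$w(Z,X):=\frac{P_h(Z,X)}{p_h(X)}\ge w_*:=\Big(\frac{c_0d}{h\mathscr I}\Big)^{d/2}.$$

If $h\mathscr I\ge c_0e^{-4}\mathfrak F$, then (21) holds. Otherwise, $w_*\ge e^{2d}n^{d/(d+2)}\ge2$. Draw $Y\sim\hat p_h$ given $\mathbf Z$. Since the samples are independent, $\mathcal K_h=I(\mathbf Z;Y)\ge nI(Z_1;Y)$. Given $Z_1=z$, the variable $Y$ has density $1+(w(z,\cdot)-1)/n$ with respect to $p_h$.

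We have $\psi\ge0$, and $\psi(1+x)\ge\frac x2\log(1+x)$ for $x\ge0$. Therefore
$$\mathcal K_h\ge n\iint\psi\Big(1+\frac{w-1}n\Big)\mathrm dp_h\,\mathrm d\mu\ge\frac14\log\Big(1+\frac{w_*}{2n}\Big)\iint w\,\mathbf 1\{w\ge w_*\}\,\mathrm dp_h\,\mathrm d\mu.$$
The last integral equals $\mathbb P(w(Z,X)\ge w_*)\ge1/2$. By concavity of the logarithm,
$$\mathcal K_h\ge\frac18\log\Big(1+\frac{e^{2d}}2\,n^{-2/(d+2)}\Big)\ge\frac{n^{-2/(d+2)}}8\log\Big(1+\frac{e^{2d}}2\Big)\ge\frac{\mathfrak F}8.$$
This proves (21). ∎
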